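# A Kaczmarz Algorithm for Network Tomography under Unknown State-Dependent Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study network tomography from unicast packets whose routes are chosen by an unknown rule that depends on the hidden state of the network. The observed delays are then biased. If the states are IID, not even the mean delay of a path is identifiable. We show that memory in the network removes this obstruction: the packets determine the joint law of all path delays at one instant, which is what multicast probing would measure. We give an online Kaczmarz algorithm that converges almost surely to the point the deterministic algorithm would reach from the exact multicast moments.

For reversible networks we find the optimal exponent. Let $\lambda$ bound the routing probabilities from below and let $\Lambda$ bound the speed of the network. Moments of every order can be estimated from $n$ time slots with error $n^{-\beta+o(1)}$, where
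$$\beta=\frac2\pi\arctan\sqrt{\frac{\lambda}{\lambda+\Lambda}} .$$
For $\lambda$ below an explicit threshold, no method attains a larger exponent for all geometric mixing rates. For independent discrete links, the same exponent holds for the link delay distributions.

## 1 Introduction

### 1.1 Kaczmarz algorithm

The method of Kaczmarz [10] solves a linear system by projecting onto one equation at a time. In its randomized form [18], the user draws the equations. Thoppe, Borkar and Manjunath [20] treated the case in which the environment draws them. At each step one sees a noisy sample of one coordinate of $AX$, where $A$ is known and $X$ is random. They proved that a stochastic approximation scheme has the same limit as the deterministic method applied to the system $Ax=\mathbb E[AX]$. They also pointed out that the row indices and the vectors $X$ may be Markov, provided the two sequences are independent of each other.

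Live traffic violates this proviso. Load balancers steer packets away from congested paths, and senders slow down under congestion, so packets do not see time averages [14]. A second limitation is that each moment equation in [20] involves a single row of $A$. These equations are too few to determine the link statistics, and the quality of the limit depends on the initial guess. This article addresses both limitations.

### 1.2 Network tomography

Delay tomography infers the behavior of links from the delays of paths. A multicast probe measures several paths at one instant. For independent links, the resulting joint law identifies the link distributions up to shifts under mild conditions [3, 12]. Unicast methods imitate multicast by closely spaced packets [5], or assume a parametric form for the link distributions [19]. Correlated links are studied in [8]. These methods take the choice of path to be unrelated to the current state of the network.

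With IID data, an unknown selection rule destroys identifiability [13]. With dependent data, state-dependent sampling has been treated in parametric models [4, 11]. Hidden Markov models with finitely many states and an invertible transition matrix are known to be nonparametrically identifiable [2, 6]. This already gives the ergodic finite-state case of Theorem 1 below. Results for general state spaces use completeness conditions [9] or an additive structure [7]. The deterioration of two-state models near independence is quantified in [1]. We know of no earlier minimax rate for removing an unknown state-dependent selection when the state space is unrestricted.

### 1.3 Summary of our work

We allow correlated links, an arbitrary state space, unknown dynamics, unknown noise and an unknown routing rule.

- The data identify the joint law of the path delays and the routing probabilities (Theorem 1). This covers stationary networks seen at Poisson epochs, including long range dependent ones.
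- Under quantitative assumptions, an online algorithm recovers every multicast moment at a polynomial rate. The exponent does not depend on the order of the moment (Theorem 2).
- For reversible networks this exponent is optimal (Theorem 3 and Corollary 1).
- For independent discrete links, the link distributions, including their means, are recovered with the same exponent and without an initial guess (Theorem 4).

The idea is to measure time on each path by counting that path's own packets. Seen from a typical slot, the $\ell$-th next packet on a path has a biased delay for every $\ell\ge1$. The extrapolation of its mean to $\ell=0$ is unbiased, whatever the routing rule.

Several of our tools are borrowed. The resolvent identity in Lemma 4 is a discrete form of one used in [4]. The pairing of a complex-analytic linear estimator with a dual two-point lower bound follows work on population recovery [15, 16]. The sparse sum (4) is Smolyak's construction [17].

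## 2 Model and problem description

### 2.1 Basic notation

Write $[m]=\{1,\dots,m\}$. The known matrix $A\in\mathbb R^{m\times N}$, $m\ge2$, has full row rank and rows $a_i$. For a polynomial $p$, $|p|_1$ is the sum of the absolute values of its coefficients. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the fixed parameters of the problem, but not on the sample size or the particular model.

The state of the network is a stationary Markov chain $\{S_k\}$ with marginal law $\pi$. Its transition operator $P$ acts on complex $L^2(\pi)$. We identify a bounded function with the operator of multiplication by it. The link delay vector $X_k\in[0,B]^N$ is a function of $S_k$, and the delay of path $i$ is $y_i(S_k)=\langle a_i,X_k\rangle$.

In slot $k$ we observe $Z_k\in\{0,1,\dots,m\}$, where $0$ means that no packet is sent. If $Z_k\neq0$, we also observe
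$$\mathcal Y_k=y_{Z_k}(S_k)+W_k .$$
Given the whole chain, the pairs $(Z_k,W_k)$ are independent, and each is drawn from a fixed kernel evaluated at $S_k$. We assume $\mathbb E[W_k\mid S_k,Z_k]=0$ and $\mathbb E[W_k^2\mid S_k,Z_k]\le B^2$. The routing rule is
$$\lambda_i(s)=\Pr\{Z_k=i\mid S_k=s\}.$$
The state space, $P$, the functions $y_i$ and $\lambda_i$, and the noise law are all unknown.

We want to estimate the *multicast moments*
$$\mu(\mathbf i)=\mathbb E\prod_{r=1}^q\langle a_{i_r},X\rangle=\pi(y_{i_1}\cdots y_{i_q}),\qquad \mathbf i\in[m]^q. \tag{1}$$

Even $q=1$ is nontrivial, since the packets on path $i$ have mean delay $\pi(\lambda_iy_i)/\pi(\lambda_i)$. For example, let the states be IID, let $y_1$ be Bernoulli$(p)$, and let the other path delays be constant. Put $\lambda_1=1/(4p)$ when $y_1=1$ and $\lambda_1=1/(4(1-p))$ otherwise, and let the other paths share the remaining traffic equally. The data then have the same law for every $p\in[1/3,2/3]$.

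### 2.2 Assumptions

For convergence rates we use the following two assumptions.

**(A1)** $\lambda_i\ge\lambda>0$ for all $i\in[m]$.

**(A2)** $\|Pf\|\le b\|f\|$ whenever $\pi(f)=0$, where $b<1$.

We also need the network to have memory. We assume that $P$ is invertible and that $G:=P^{-1}-I$ satisfies one of two conditions, for some $\Lambda>0$.

**(R)** $G$ is self-adjoint and $0\le G\le\Lambda I$. Equivalently, the chain is reversible with spectrum in $[1/(1+\Lambda),1]$.

**(N)** $\|I-G/\Lambda\|\le1$. Reversibility is not required.

Consider a stationary continuous time chain with jump rates at most $\Lambda$, seen at the epochs of a unit rate Poisson process. Then $G$ is the negative of its generator. Thus $I-G/\Lambda$ is a Markov operator preserving $\pi$, and (N) holds. This includes Markovian queueing networks with bounded rates. If the chain is also reversible, then (R) holds with a suitable constant, for either Poisson or regularly spaced epochs.

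Throughout, put
$$\alpha=\frac{\lambda}{\lambda+\Lambda},\qquad \Gamma(t)=\frac4\pi\arctan\sqrt t .$$
Define a set $K\subset\mathbb C$ and an exponent $\gamma$ by
$$(K,\gamma)=\begin{cases}\big([\alpha,1],\ \Gamma(\alpha)\big)&\text{under (R)},\\[2pt] \big(\text{the closed disc with diameter }[\tfrac{\alpha}{2-\alpha},1],\ \alpha\big)&\text{under (N)}.\end{cases} \tag{2}$$

## 3 Preliminaries

### 3.1 Extrapolating polynomials

We use von Neumann's inequality: if $V$ is a Hilbert space contraction and $g$ is holomorphic near the closed unit disc, then $\|g(V)\|\le\max_{|z|\le1}|g(z)|$.

**Lemma 1.** *For either pair in (2), there are real polynomials $c_j$, $j\ge1$, with $c_j(0)=0$, $\deg c_j\le3j^2$, and*
$$\max_K|1-c_j|\le Ce^{-\gamma j},\qquad |c_j|_1\le Cje^{(1-\gamma)j}.$$

**Proof.** We first construct a function $F_j$, holomorphic in $|z|<1+1/j$ and with real Taylor coefficients, such that
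$$F_j(0)=1,\qquad |F_j|\le Ce^{(1-\gamma)j}\text{ on this disc},\qquad |F_j|\le Ce^{-\gamma j}\text{ on }K .$$
Write $u=z/(1+1/j)$.

Consider case (R). The cosine maps the strip $|\operatorname{Re}\xi|<\pi/2$ onto the right half-plane and identifies only $\xi$ with $-\xi$. Hence $E_j(\cos\xi):=\cosh(2j\xi/\pi)$ defines a holomorphic function on that half-plane. It satisfies $|E_j|\le e^j$ everywhere, and $|E_j|\le1$ on $[1,\infty)$.

Let $\alpha_j=\alpha/(1+1/j)$ and $v_j=(1-\alpha_j)/(1+\alpha_j)$. Then
$$\arccos v_j=2\arctan\sqrt{\alpha_j}\ge2\arctan\sqrt\alpha-1/j,$$
so $E_j(v_j)\ge ce^{\gamma j}$. Take
$$F_j(z)=E_j\Big(v_j\frac{1+u}{1-u}\Big)\Big/E_j(v_j).$$
For $z\in[\alpha,1]$ the argument in the numerator is at least $1$, so all three properties hold.

In case (N), take $F_j(z)=\exp\big(-2(1-\alpha)j\,u/(1-u)\big)$. The real part of $u/(1-u)$ exceeds $-1/2$ when $|u|<1$. On $K$ it is smallest at the left endpoint, where it is at least $\alpha/(2(1-\alpha))-C/j$. Again the three properties hold.

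By Cauchy's estimate, the $\ell$-th coefficient of $F_j$ is at most $Ce^{(1-\gamma)j}(1+1/j)^{-\ell}$ in modulus. These bounds sum to at most $Cje^{(1-\gamma)j}$. Those with $\ell>3j^2$ sum to at most $Cje^{(1-\gamma)j}8^{-j}\le Ce^{-\gamma j}$. Let $1-c_j$ be the Taylor polynomial of $F_j$ of degree $3j^2$. $\square$

The next classical inequality shows that the tradeoff in case (R) cannot be improved.

**Lemma 2.** *If $0<t<1$ and $g$ is holomorphic near the closed unit disc, then*
$$|g(0)|\le\Big(\max_{[t,1]}|g|\Big)^{1-\Gamma(t)}\Big(\max_{|z|=1}|g|\Big)^{\Gamma(t)}.$$

**Proof.** Let $v=(1-t)/(1+t)$. The map $\xi\mapsto(\cos\xi-v)/(\cos\xi+v)$ sends the strip $0\le\operatorname{Re}\xi\le\pi/2$ into the closed disc. It sends the left edge into $[t,1]$, the right edge into the unit circle, and the point $\arccos v=\pi\Gamma(t)/2$ to $0$. Apply Hadamard's three lines theorem. $\square$

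### 3.2 Kaczmarz algorithm

Let $\langle u_p,x\rangle=d_p$, $p\in[M]$, be a consistent system with nonzero rows. Let $x^*$ be the solution nearest to $x_0$.

**Lemma 3.** *Let $p_k$ run cyclically through $[M]$, and let*
$$x_{k+1}=x_k+\big(\hat d_k-\langle u_{p_k},x_k\rangle\big)u_{p_k}/\|u_{p_k}\|^2 .$$
*If $\hat d_k-d_{p_k}=O(\delta_k)$, where $\delta_k=k^{-\theta}(\log k)^r$ and $\theta,r>0$, then $\|x_k-x^*\|=O(\delta_k)$.*

**Proof.** The error $x_k-x^*$ lies in the span of the rows. Each step projects it onto $u_{p_k}^\perp$ and adds a term of size $O(\delta_k)$. A vector whose norm is preserved by a full sweep of projections is orthogonal to every row. By compactness, a sweep therefore has norm less than one on the span. Summing the resulting geometric series gives the claim. $\square$

## 4 Identifiability

Our first result needs neither a mixing rate nor a uniform lower bound on the routing probabilities.

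**Theorem 1.** *Consider the models in which $P$ is injective, $\|2P-I\|\le1$, and every $\lambda_i$ is positive $\pi$-a.s. Within this class, the law of the observed sequence determines the joint law under $\pi$ of $(\lambda_1,\dots,\lambda_m,y_1,\dots,y_m)$.*

**Proof.** Let $V=I-2P$, so that $I-P=(I+V)/2$ is a contraction. By von Neumann's inequality,
$$\|(I-P)^jP\|\le\max_{|z|\le1}\Big|\frac{1+z}2\Big|^j\,\Big|\frac{1-z}2\Big|\to0 .$$
A contraction and its adjoint have the same fixed vectors. Hence $\ker P^*=\ker P=\{0\}$, and $P$ has dense range. It follows that $P_j:=I-(I-P)^j$ converges strongly to $I$. Also $\|P_j\|\le2$.

The observable quantities $1\{Z_k=i\}$ and $1\{Z_k=i\}\mathcal Y_k$ have conditional means $\lambda_i(S_k)$ and $(\lambda_iy_i)(S_k)$. Choose $\psi_1,\dots,\psi_Q$ from these $2m$ functions, with repetitions allowed. The product of the corresponding observables, taken at times separated by lags $\ell_1,\dots,\ell_{Q-1}\ge1$, has expectation
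$$\pi\big(\psi_1P^{\ell_1}\psi_2\cdots P^{\ell_{Q-1}}\psi_Q\big).\tag{3}$$

Since $P_j$ is a polynomial in $P$ without constant term, $\pi(\psi_1P_j\psi_2\cdots P_j\psi_Q)$ is a linear combination of the numbers (3). The coefficients do not depend on the model. Its limit as $j\to\infty$ is $\pi(\psi_1\cdots\psi_Q)$.

Thus all moments of the bounded vector $(\lambda_i,\lambda_iy_i)_{i\in[m]}$ are determined, and hence so is its law. Dividing by $\lambda_i$ finishes the proof. $\square$

The hypothesis on $P$ follows from either (R) or (N). It also holds for any stationary, stochastically continuous process seen at unit rate Poisson epochs. To see this, take the shifted trajectory as the state. If $\mathcal L$ generates the unitary shift group, then $P=(I-\mathcal L)^{-1}$ is injective and $2P-I$ is unitary.

Positivity of $\lambda_i$ cannot be dropped. The data say nothing about the delay of a path in states where that path is never used.

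## 5 The algorithm

Define the operator
$$R_if(s)=\mathbb E[f(S_\tau)\mid S_0=s],\qquad \tau=\min\{k\ge1:Z_k=i\}.$$
It advances the network to the next packet on path $i$. Although $R_i$ depends on the unknown routing rule, it can be controlled through $\alpha$ alone.

**Lemma 4.** *Assume (A1) and either (R) or (N). Then $R_i=(I+\lambda_i^{-1}G)^{-1}$, and every polynomial $g$ satisfies*
$$\|g(R_i)\|\le\lambda^{-1/2}\max_K|g| .$$

**Proof.** Summing over the value of $\tau$ gives
$$R_i=\sum_{k\ge0}\big(P(1-\lambda_i)\big)^kP\lambda_i=(P^{-1}-I+\lambda_i)^{-1}\lambda_i=(I+H)^{-1},\qquad H:=\lambda_i^{-1}G .$$
The series converges in norm by (A1).

Use the inner product $\langle f,f'\rangle_i=\pi(\lambda_if\bar f')$. Its norm satisfies $\lambda\|f\|^2\le\|f\|_i^2\le\|f\|^2$, and $\langle Hf,f'\rangle_i=\langle Gf,f'\rangle$.

Under (R), $H$ is therefore self-adjoint for this inner product, with $0\le H\le(\Lambda/\lambda) I$. So $R_i$ is self-adjoint with spectrum in $[\alpha,1]$, and $\|g(R_i)\|_i\le\max_K|g|$.

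Condition (N) is equivalent to $\|Gf\|^2\le2\Lambda\operatorname{Re}\langle Gf,f\rangle$ for all $f$. With $\rho=\Lambda/\lambda$, it gives
$$\|Hf\|_i^2\le\lambda^{-1}\|Gf\|^2\le2\rho\operatorname{Re}\langle Hf,f\rangle_i .$$
Thus $V=I-H/\rho$ is a contraction for $\|\cdot\|_i$, and $R_i=((1+\rho)I-\rho V)^{-1}$. The map $z\mapsto(1+\rho-\rho z)^{-1}$ sends the closed unit disc onto $K$. Von Neumann's inequality again gives $\|g(R_i)\|_i\le\max_K|g|$.

Returning to the norm of $L^2(\pi)$ costs a factor $\lambda^{-1/2}$. $\square$

**The estimator.** Fix $\mathbf i\in[m]^q$, a slot $t$, and positive integers $\boldsymbol\ell=(\ell_1,\dots,\ell_q)$. Put $\tau_0=t$, and let $\tau_r$ be the slot of the $\ell_r$-th packet on path $i_r$ strictly after $\tau_{r-1}$. Define
$$U_t(\boldsymbol\ell)=\mathcal Y_{\tau_1}\cdots\mathcal Y_{\tau_q}.$$

We extrapolate this statistic to $\boldsymbol\ell=0$. Applying one $c_j$ in every coordinate would give a bound that worsens with $q$, so we use a sparse sum. Let $c_0=0$, $\Delta_j=c_j-c_{j-1}$ and $J=\lceil\frac12\log n\rceil$. Define weights $w(\boldsymbol\ell)$ by
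$$\sum_{\boldsymbol\ell}w(\boldsymbol\ell)\,z_1^{\ell_1}\cdots z_q^{\ell_q}=\sum_{\substack{j_1,\dots,j_q\ge1\\ j_1+\dots+j_q\le J}}\ \prod_{r=1}^q\Delta_{j_r}(z_r).\tag{4}$$
Only indices with all $\ell_r\ge1$ and $\sum_r\ell_r\le3J^2$ occur. From $n\ge2J^3$ slots, form
$$\hat\mu_n(\mathbf i)=\frac1{n-J^3}\sum_{t=0}^{n-J^3-1}T_t,\qquad T_t=\sum_{\boldsymbol\ell}w(\boldsymbol\ell)\,U_t(\boldsymbol\ell)\,1\{\tau_q\le t+J^3\}.\tag{5}$$
If $n<2J^3$, set the estimate to zero.

**The recursion.** Let $n$ run through the powers of two. During slots $n+1,\dots,2n$, accumulate (5) from the data of those slots. Call the result $\tilde\mu_k(\mathbf i)$ for $2n<k\le4n$. For fixed $m$, $N$ and $q$, this takes memory and time per slot polylogarithmic in $k$.

With $a_{\mathbf i}=a_{i_1}\otimes\cdots\otimes a_{i_q}$, equation (1) reads $\langle a_{\mathbf i},\mathbb EX^{\otimes q}\rangle=\mu(\mathbf i)$. Let $\mathbf i_k$ cycle through $[m]^q$, and iterate
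$$x_{k+1}=x_k+\big(\tilde\mu_k(\mathbf i_k)-\langle a_{\mathbf i_k},x_k\rangle\big)\,a_{\mathbf i_k}/\|a_{\mathbf i_k}\|^2 .\tag{6}$$
Let $x^*$ be the limit of the deterministic Kaczmarz algorithm started at $x_0$ and given the exact moments (1).

**Theorem 2.** *Assume (A1), (A2), and either (R) or (N), and let $\gamma$ be as in (2). For every $q\ge1$, $\mathbf i\in[m]^q$ and $n\ge2$,*
$$\big(\mathbb E|\hat\mu_n(\mathbf i)-\mu(\mathbf i)|^2\big)^{1/2}\le Cn^{-\gamma/2}(\log n)^{2q+2}.\tag{7}$$
*Moreover, the iterates of (6) satisfy $\|x_k-x^*\|=O\big(k^{-\gamma/2}(\log k)^{2q+3}\big)$ almost surely.*

**Proof.** It suffices to consider large $n$.

*Bias.* By the strong Markov property and the centering of the noise,
$$\mathbb EU_t(\boldsymbol\ell)=\pi\big(R_{i_1}^{\ell_1}y_{i_1}R_{i_2}^{\ell_2}y_{i_2}\cdots R_{i_q}^{\ell_q}y_{i_q}\big).$$
Hence
$$\sum_{\boldsymbol\ell}w(\boldsymbol\ell)\,\mathbb EU_t(\boldsymbol\ell)=\sum_{j_1+\dots+j_q\le J}\pi\big(\Delta_{j_1}(R_{i_1})y_{i_1}\cdots\Delta_{j_q}(R_{i_q})y_{i_q}\big).\tag{8}$$
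Lemmas 1 and 4 give $\|\Delta_j(R_i)\|\le Ce^{-\gamma j}$ and $\sum_{j\ge1}\Delta_j(R_i)=I$. Without the restriction on the indices, the right side of (8) therefore converges absolutely to $\mu(\mathbf i)$. The omitted terms total at most
$$C\sum_{s>J}s^{q-1}e^{-\gamma s}\le CJ^{q-1}e^{-\gamma J}.$$

*Truncation.* By Lemma 1,
$$|w|_1:=\sum_{\boldsymbol\ell}|w(\boldsymbol\ell)|\le CJ^{2q}e^{(1-\gamma)J}.$$
Each $U_t(\boldsymbol\ell)$ waits for at most $3J^2$ packets. Given the past, each slot supplies the awaited path with probability at least $\lambda$. Comparison with a binomial variable gives, for large $J$,
$$\Pr\{\tau_q>t+J^3\}\le e^{-\lambda J^3/8}.$$
Given all the states and routes, the slots $\tau_r$ are fixed and distinct. Thus $U_t(\boldsymbol\ell)$ has bounded conditional second moment. The indicators in (5) therefore change the expectation by at most $C|w|_1e^{-\lambda J^3/8}\le Ce^{-J}$.

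*Variance.* The same conditional bound gives $\mathbb ET_t^2\le C|w|_1^2$. The variable $T_t$ depends only on slots $t+1,\dots,t+J^3$. The Markov property and (A2) give
$$|\operatorname{Cov}(T_t,T_{t+J^3+k})|\le Cb^k|w|_1^2,\qquad k\ge0.$$
Hence the standard deviation of $\hat\mu_n(\mathbf i)$ is at most
$$C|w|_1\sqrt{J^3/n}\le CJ^{2q+2}e^{(1-\gamma)J}n^{-1/2}.$$
Since $\sqrt n\le e^J\le e\sqrt n$, the three estimates prove (7).

*Convergence.* For $n=2^r$, Chebyshev's inequality shows that the error exceeds $r$ times the bound (7) with probability at most $r^{-2}$. The Borel–Cantelli lemma and Lemma 3 finish the proof. $\square$

## 6 Optimality of the rate

An estimator could use the data in ways that (5) does not. For instance, it could try to learn the routing rule from the gaps between packets. We now construct networks in which the routing probability and the holding probability are tied together so that the gaps add no information.

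**Theorem 3.** *Let $m\lambda(1+\Lambda)\le1$ and $1/(1+\Lambda)<b<1$. Put*
$$\bar\zeta=1-\frac{(1-b)(1+\Lambda)}{\lambda+\Lambda}\in(\alpha,1).$$
*Let $x^+,x^-\in[0,B]^N$ be such that $Ax^+$ and $Ax^-$ differ in exactly one coordinate. There is $c>0$ such that, for all large $n$, there are two models with the following properties.*

1. *Both satisfy (A1), (A2) and (R), have no noise, and have $X\in\{x^+,x^-\}$.*
2. *Their values of $\Pr\{X=x^+\}$ are $\frac12\pm cn^{-\Gamma(\alpha/\bar\zeta)/2}$.*
3. *Their laws for the first $n$ observations are within total variation distance $1/2$.*

**Proof.** Let path $1$ be the path on which the delays differ. Write $\gamma'=\Gamma(\alpha/\bar\zeta)\in(0,1)$, and set
$$\eta=\frac{1-\lambda}{1+\Lambda},\qquad h(\zeta)=\eta+(1-\eta)\zeta,\qquad f_0=\frac{h}{(1-h)^2}.$$
Then $h(\alpha)=1/(1+\Lambda)$ and $h(\bar\zeta)=b$. The function $f_0$ is holomorphic in the open unit disc, and $f_0(0)>0$.

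*Step 1: a signed measure.* For small $\varepsilon>0$, define a seminorm on the real continuous functions on $[\alpha,\bar\zeta]$ by
$$\mathcal N(f)=\inf_p\Big\{\max_{[\alpha,\bar\zeta]}|f-p|+\varepsilon\sum_{k\ge1}|p_k|\bar\zeta^k\Big\}.$$
The infimum is over real polynomials $p=\sum_{k\ge1}p_k\zeta^k$.

Take $f=f_0$, and let $t$ be the value of the expression in braces for some $p$. Lemma 2, applied to $z\mapsto(f_0-p)(\bar\zeta z)$, gives
$$f_0(0)\le t^{1-\gamma'}(C+t/\varepsilon)^{\gamma'}.$$
For small $\varepsilon$ this forces $t\ge\varepsilon$, and then $t\ge c_1\varepsilon^{\gamma'}$ for a constant $c_1>0$. Hence $\mathcal N(f_0)\ge c_1\varepsilon^{\gamma'}$.

By the Hahn–Banach theorem, some linear functional dominated by $\mathcal N$ equals $\mathcal N(f_0)$ at $f_0$. After scaling it down, we obtain a signed measure $\sigma=\sigma^+-\sigma^-$ on $[\alpha,\bar\zeta]$, of total variation at most one, with
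$$\Big|\int\zeta^k\,d\sigma\Big|\le\varepsilon\bar\zeta^k\quad(k\ge1),\qquad\int f_0\,d\sigma=c_1\varepsilon^{\gamma'}.\tag{9}$$

*Step 2: the network.* The state is a pair $(\zeta,e)\in[\alpha,\bar\zeta]\times\{+,-\}$. Define a probability measure
$$\nu(d\zeta,\pm)=\frac{1-b}2\,\frac{h}{1-h}\,\sigma^\pm(d\zeta)+\kappa\,\delta_{\bar\zeta}(d\zeta).$$
The normalization gives $\kappa\ge1/4$. In each slot the state is kept with probability $h(\zeta)$, and is otherwise redrawn from $\nu$.

This chain is reversible for $\pi=\nu/(M(1-h))$, where $M=\nu(1/(1-h))\in[1,1/(1-b)]$. For real $f$,
$$\langle f,Pf\rangle=\pi(hf^2)+\frac{\nu(f)^2}M\ge\frac{\|f\|^2}{1+\Lambda},$$
$$\langle f,(I-P)f\rangle=\frac{\operatorname{Var}_\nu f}{M}\ge(1-b)\operatorname{Var}_\pi f .$$
So (R) and (A2) hold.

Route a packet to path $1$ with probability $\lambda_1=1-\eta/h(\zeta)\ge\lambda$. Split the remaining probability equally among the other paths. Each receives at least $\eta/(m-1)\ge\lambda$, so (A1) holds.

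In the first model let $X=x^{e}$, and in the second let $X=x^{-e}$. By (9),
$$\pi(e=+)-\pi(e=-)=\frac{1-b}{2M}\,c_1\varepsilon^{\gamma'}.\tag{10}$$

*Step 3: indistinguishability.* The redraws divide time into independent blocks. For each of the first $n$ blocks, reveal its length and the slots in which path $1$ was used. If there is at least one such slot, also reveal the value of $X$ in that block. The first $n$ observations can be generated from this information by the same random rule in both models.

Given the state, consider a specified block pattern with $k$ slots on path $1$ and $j$ slots elsewhere. Its probability is
$$h^{k+j-1}(1-h)\lambda_1^k(1-\lambda_1)^j=(1-\eta)^k\eta^j\cdot\frac{1-h}h\,\zeta^k .$$
The factor involving $j$ does not depend on the state. Patterns with $k=0$ have the same probability in both models. For $k\ge1$ and every block after the first, (9) and the atom at $\bar\zeta$ give two bounds:

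- each pair (pattern, value of $X$) has probability at least $c(1-\eta)^k\eta^j\bar\zeta^k$ in both models;
- its probabilities in the two models differ by at most $C\varepsilon(1-\eta)^k\eta^j\bar\zeta^k$.

The first block starts from $\pi$ instead of $\nu$. This inserts the factor
$$\frac1{M(1-h)}=\frac1{M(1-\eta)}\sum_{l\ge0}\zeta^l,$$
and (9) gives the same two bounds with other constants.

Since $\sum_{j\ge0}\binom{k+j}{k}\eta^j=(1-\eta)^{-k-1}$, the $\chi^2$ divergence for one block is at most $C\varepsilon^2\sum_k\bar\zeta^k\le C\varepsilon^2$. The relative entropy for $n$ blocks is thus at most $Cn\varepsilon^2$.

Take $\varepsilon$ to be a small multiple of $n^{-1/2}$. Pinsker's inequality gives property 3. By (10), the two probabilities in property 2 differ from $1/2$ by at least $cn^{-\gamma'/2}$. Scaling $\sigma$ down further makes this an equality and preserves all the bounds above. $\square$

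**Corollary 1.** *Let $\lambda,\Lambda,b$ be as in Theorem 3, and fix $\mathbf i\in[m]^q$. Let $\mathcal E_n(b)$ be the minimax root mean square error for $\mu(\mathbf i)$ over the models satisfying (A1), (A2) and (R). For large $n$,*
$$cn^{-\Gamma(\alpha/\bar\zeta)/2}\le\mathcal E_n(b)\le Cn^{-\Gamma(\alpha)/2}(\log n)^{2q+2}.$$
*In particular, $\beta=\frac2\pi\arctan\sqrt{\lambda/(\lambda+\Lambda)}$ is the largest exponent attainable for all $b<1$.*

**Proof.** Choose $x^-$ in the interior of the cube with all path delays nonzero. Since $A$ has full row rank, there is a nearby $x^+$ that changes only the delay of path $i_1$. Then $\mu(\mathbf i)$ is a nonconstant affine function of $\Pr\{X=x^+\}$.

In one of the two models of Theorem 3, any estimator errs by at least half the separation with probability at least $1/4$. This proves the lower bound. The upper bound is (7). Finally, $\bar\zeta\to1$ as $b\to1$. $\square$

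The condition $m\lambda(1+\Lambda)\le1$ was used only to leave enough traffic for paths $2,\dots,m$.

## 7 Link delay distributions

Let $A$ now be a $0$–$1$ path-link matrix and let $B$ be an integer. We make two assumptions that are customary in multicast tomography [3, 12].

**(L1)** The entrywise products $a_i\circ a_{i'}$, $1\le i\le i'\le m$, span $\mathbb R^N$.

**(L2)** Under $\pi$, the link delays $X(j)$ are independent and take values in $\{0,\dots,B\}$. Also $\Pr\{X(j)=0\}\ge p_0$ for a given $p_0\in(0,1/2)$.

Estimate the law of $X$ by a product law satisfying (L2) whose moments (1), of orders at most $2B+2$, are nearest to the estimates (5).

**Theorem 4.** *Under the assumptions of Theorem 2 and (L1)–(L2), every probability $\Pr\{X(j)=v\}$ is estimated with root mean square error at most $Cn^{-\gamma/2}(\log n)^{4B+6}$. If link $j$ lies on exactly one path and $\lambda,\Lambda,b$ are as in Theorem 3, then the lower bound of Corollary 1 holds for its distribution.*

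**Proof.** For the upper bound, it suffices to show that the link laws depend on these moments in a Lipschitz manner. For $q\ge2$, the joint cumulants satisfy
$$\operatorname{cum}_q(y_i,y_{i'},\dots,y_{i'})=\sum_ja_{ij}a_{i'j}\operatorname{cum}_q(X(j)).$$
By (L1), the central moments of each link up to order $2B+2$ are therefore polynomials in the moments (1).

Let $V,V'$ be two admissible link delays whose central moments up to this order differ by at most $\delta$. By symmetry, assume $d:=\mathbb EV'-\mathbb EV\le0$. Expanding about the common mean of $V+d$ and $V'$ gives
$$|\mathbb Ef(V+d)-\mathbb Ef(V')|\le C_f\,\delta$$
for each polynomial $f$ of degree at most $2B+2$. We apply this three times.

- The polynomial $f(x)=\prod_{v=0}^B(x-v)^2$ gives $p_0d^2\le C\delta$.
- The Hermite interpolant with $f(v)=0$ and $f'(v)=1$ on $\{0,\dots,B\}$ gives $|d|\le C\delta+Cd^2\le C\delta$.
- The Lagrange polynomials give $|\Pr\{V=v\}-\Pr\{V'=v\}|\le C(\delta+|d|)\le C\delta$.

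This proves the Lipschitz property.

For the lower bound, apply Theorem 3 with $x^-=0$ and $x^+$ the $j$-th unit vector. Both models satisfy (L2) for large $n$. $\square$

As an illustration, take the network with 6 paths and 13 links used in [20]. Its paths are
$$\{1,2,3\},\ \{1,4,8,9\},\ \{1,4,8,12,13\},\ \{3,5,6,10\},\ \{6,7,8,9\},\ \{6,10,11,13\}.$$
Their pairwise intersections include $\{1\}$, $\{3\}$, $\{6\}$, $\{8\}$, $\{13\}$, $\{1,4,8\}$, $\{8,9\}$ and $\{6,10\}$. Together with the paths, these isolate every link, so (L1) holds. Under the assumptions of Theorem 4, all 13 link distributions are thus recovered. Link 2 lies on a single path, so the lower bound applies as well.

## 8 Extensions

1. **Unknown $\lambda$ and $\Lambda$.** The weights (4) depend on these parameters only through $\alpha$, and Theorem 2 remains valid when they are tuned to a smaller value. Fix a grid $\alpha_1<\dots<\alpha_L$ with exponents $\gamma_p$, and fix $\delta>0$. Put $r_p=n^{-\gamma_p/2+\delta}$. Following Lepski's rule, select the largest $p$ whose estimate is within $2r_{p'}$ of the $p'$-th estimate for all $p'<p$.

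   If $\alpha_{p^*}\le\alpha$, then almost surely $p^*$ passes this test for all large dyadic $n$. The selected estimate then has error at most $3r_{p^*}$. A fine grid thus comes arbitrarily close to the exponent $\gamma/2$.

2. **Distribution functions.** In the absence of noise, replace $\mathcal Y_{\tau_r}$ by $1\{\mathcal Y_{\tau_r}\le t_r\}$ in $U_t$. The proof of (7) is unchanged. It estimates the joint distribution function of the path delays at any point, at the same rate. Boundedness of the delays is not used here, so heavy tails are allowed.

3. **Nonreversible networks with small $\lambda$.** Under (N), the optimal exponent has exact order $\sqrt\lambda$ as $\lambda\to0$, for fixed $\Lambda$ and $b>1/(1+2\Lambda)$. It is at most $C\sqrt\lambda$ by Corollary 1, because (R) with constant $2\Lambda$ implies (N). For the converse we use Chebyshev polynomials, as in [21]. The constants below do not depend on $\lambda$.

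   Lemmas 1 and 4 apply to $P$ itself on taking $\lambda_i\equiv1$, with exponent $\gamma_1=1/(1+\Lambda)$. The resulting polynomials satisfy $\|\Delta_j(P)\|\le Ce^{-\gamma_1j}$ and $|\Delta_j|_1\le Ce^j$. Apply the sum (4), in $Q-1$ variables, to the empirical versions of (3). As in Theorem 2, this estimates $\pi(\psi_1\cdots\psi_Q)$. Summing over the indices gives bias at most $C^Qe^{-\gamma_1J/2}$ and standard deviation at most $C^Qe^{2J}J/\sqrt n$. With $J=\lceil\frac18\log n\rceil$, the error is at most $C^Qn^{-\gamma_1/16}$, uniformly in $Q$.

   Let $\mathsf T_Q$ be the Chebyshev polynomial of degree $Q$, and define $p$ by
   $$1-tp(t)=\mathsf T_Q\Big(\frac{1+\lambda-2t}{1-\lambda}\Big)\Big/\mathsf T_Q\Big(\frac{1+\lambda}{1-\lambda}\Big).$$
   Then $|1-tp(t)|\le2e^{-2Q\sqrt\lambda}$ on $[\lambda,1]$. Also $|p|_1\le C^Q$, since $\lambda\le1/2$. Expand $\pi\big(\prod_r\lambda_{i_r}y_{i_r}\,p(\lambda_{i_r})\big)$ and estimate each term as above. This estimates $\mu(\mathbf i)$ with error at most
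   $$Ce^{-2Q\sqrt\lambda}+C^{qQ}n^{-\gamma_1/16}.$$
   Taking $Q$ to be a small multiple of $\log n$ gives $O(n^{-c\sqrt\lambda})$. We do not know the exact exponent under (N), nor under (R) for a fixed value of $b$.
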